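\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algm}{Algorithm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Whitened Sparse APCA: Optimal Estimation of Time-Sparse Factors under an Arbitrary Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
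\maketitle

\begin{abstract}
We consider a panel of $N$ series whose latent factors vanish outside an unknown set of $s$ among $T$ dates. For independent errors, Gao (2024) bounded the error of sparse asymptotic principal component analysis (APCA) by $\sqrt{s\log T/(NT)}+s\log T/(NT)+1/T$. We show that sparsity in time allows a sharper bound with no restriction on the cross-sectional error covariance $\Sigma$. If $N+s\le(1-\epsilon)T$, a whitened form of sparse APCA attains the rate $\sqrt{s\log(eT/s)/(T\theta_0)}$, where $\theta_0=\lambda_{\min}(\Lambda'\Sigma^{-1}\Lambda)$ need only exceed a constant. This is the minimax rate even when the loadings $\Lambda$ and $\Sigma$ are known. The boundary is sharp: if $N+s\ge(1+\epsilon)T$, no estimator is uniformly consistent, however large $\theta_0$ is. A ridge version covers all $N$ and $T$, and a truncated power method attains its bound in polynomial time under explicit conditions. In particular, we obtain a smaller bound than Gao's in models with pervasive error correlation, where sparse APCA itself can be inconsistent.
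\end{abstract}

\section{Introduction}

Large panels of returns and macroeconomic indicators are routinely summarized by a few latent factors. The standard estimator is the APCA of Connor and Korajczyk (1986), and its theory is developed in Bai and Ng (2002, 2023) and Bai (2003), among others. That theory separates factors from errors by size. The loadings $\Lambda$ must dominate the error covariance $\Sigma$, in the sense that
\[
a_0=\lambda_{\min}(\Lambda'\Lambda)/\|\Sigma\|
\]
is large. An observer who knew $\Lambda$ and $\Sigma$ would use generalized least squares (GLS), whose precision is
\[
\theta_0=\lambda_{\min}(\Lambda'\Sigma^{-1}\Lambda)\ge a_0 .
\]
The ratio $\theta_0/a_0$ can be arbitrarily large.

Gao (2024) proposed a model in which the loadings are dense and each factor is nonzero on at most $s^*$ dates. The estimator, sparse APCA, computes $\ell_0$-constrained eigenvectors of the $T\times T$ Gram matrix. Theorems 1 and 2 of that paper bound the error for one factor and for the factor space by
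\begin{equation}\label{gao}
O_p\Big(\sqrt{\frac{s^*\log T}{NT}}+\frac{s^*\log T}{NT}+\frac1T\Big).
\end{equation}
They assume strong factors, $s^*\asymp T$ and independent errors, with a remark that weak dependence could be allowed. Even weak dependence is restrictive here. Stocks move together on ordinary days too, and in this model that co-movement belongs to the errors.

Two lines of work refine parts of (\ref{gao}). For white noise, the minimax rates for sparse eigenvectors and singular vectors are known; see Vu and Lei (2013), Cai, Ma and Wu (2013), and Cai, Li and Ma (2021). They replace $\log T$ by $\log(eT/s^*)$, but do not address an unknown $\Sigma$. Weighted principal components approach the precision of GLS when $\Sigma$ is known, diagonal or sparse, or when a labeled sample of pure noise is available; see Choi (2012), Bai and Liao (2013), Leeb and Romanov (2021), and Gavish, Leeb and Romanov (2023). We are not aware of a result that gives the optimal rate for sparse factors with unrestricted $\Sigma$.

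This paper supplies one. The inactive dates form a sample of pure noise, although we do not know which dates they are. We use this sample by replacing the Gram matrix in sparse APCA with a ridge hat matrix. The two matrices have the same eigenvectors, but their sparse eigenvectors differ.

The closest earlier work is Davis, D\'iaz and Wang (2021), from whom we take the hat-matrix criterion. They derive it as a profile likelihood for a Gaussian mixture, which corresponds to a factor with values $\pm1$, and obtain the optimal misclassification rate when $T/(N\log T)\to\infty$. The noiseless one-factor limit $\theta_0=\infty$ of our model is the problem of finding a sparse vector in a random subspace; see Demanet and Hand (2014), Qu, Sun and Wright (2016), and Mao and Wein (2021). Qu et al.\ prove recovery when $N/T$ and $s^*/T$ are small constants. Mao and Wein note that their spectral method tolerates noise, but do not derive optimal noisy rates. Our algorithm is the truncated power method of Yuan and Zhang (2013), applied to the hat matrix.

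We make three contributions. First, we bound the error for any $\Sigma$, for several factors and for non-Gaussian errors, allowing $N$ to exceed $T$. The bound is smaller than (\ref{gao}) under Gao's assumptions, and it equals the GLS rate when $N+s^*\le(1-\epsilon)T$. Second, we prove matching lower bounds. They show that the minimax rate passes from being governed by $\theta_0$ to being governed by $a_0$ exactly where the series begin to outnumber the inactive dates. Third, we give guarantees for the iterates of a polynomial-time algorithm, including its initialization.

Section 2 defines the estimator, and Section 3 states the theory. Section 4 treats errors that contain dense factors, and Section 5 discusses what remains open. All proofs are in the Supplement.

\medskip
\noindent{\bf Notation:} The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. We write $\sigma_{\min}$ for the smallest singular value, $\iota_t$ for the $t$th coordinate vector, and $[T]=\{1,\dots,T\}$. The matrix $U_J$ is $U$ with the rows outside $J$ set to zero, and
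\[
\|U\|_{(s)}=\max_{J\subset[T],\,|J|\le s}\|U_J\|_F,\qquad \ell=s\log(eT/s).
\]
Thus $\|U\|_{(2s)}^2\le2\|U\|_{(s)}^2$, $\binom Ts\le e^\ell$ and $\log(eT)\le\ell\le T$. For two $T\times r$ matrices with orthonormal columns, the loss is the one in Gao's Theorem 2,
\[
\rho(U,V)=\|UU'-VV'\|_F=\sqrt2\,\|(I-VV')U\|_F .
\]

\section{Model and Methodology}

\subsection{Model Setup}
We observe the $T\times N$ matrix
\begin{equation}\label{model}
X=F\Lambda'+E,\qquad F'F=TI_r,
\end{equation}
where $r<N$ is fixed and known. The target is the column space of $V=F/\sqrt T$. We treat $F$ and $\Lambda$ as nonrandom. If they are random and independent of $E$, the results hold conditionally, so the dynamics of the factors are unrestricted.

For $s^*\le s\le T$, let $\VV(s,s^*)$ consist of the $T\times r$ matrices with orthonormal columns, at most $s$ nonzero rows, and at most $s^*$ nonzero entries in each column. Gao's column-sparse model has $s=\min(T,rs^*)$. The set $\VV(s)=\VV(s,s)$ restricts only the number of active dates, and for it the normalization in (\ref{model}) loses no generality.

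\subsection{Whitened Sparse APCA: Formulation and Estimation}
For one factor, sparse APCA maximizes $u'Su$ over sparse unit vectors, where $S=XX'/(NT)$. We fix $\mu\ge0$ and instead solve
\begin{equation}\label{est}
\wh V\in\arg\max_{U\in\VV(s,s^*)}\tr(U'HU),\qquad H=X(X'X+T\mu I_N)^{+}X',
\end{equation}
where $^+$ is the Moore--Penrose inverse. For $\mu>0$ we have $H=S\{S+(\mu/N)I\}^{-1}$, so Gao's criterion is the rescaled limit as $\mu\to\infty$. For $\mu=0$, $H$ is the projection onto $\col(X)$.

To see the whitening, let $u$ be supported on $J$. Whenever the inner inverse exists,
\[
u'Hu=u'K_J(I+K_J)^{-1}u,\qquad K_J=X_J(X_{J^c}'X_{J^c}+T\mu I)^{-1}X_J'.
\]
Hence (\ref{est}) performs weighted PCA on each candidate set of active dates, with weights estimated from the other dates.

For computation, let $\cT(Y)\in\VV(s)$ be obtained by keeping the $s$ rows of $Y$ with the largest norms and then orthonormalizing the columns. Ties and rank deficiencies are resolved arbitrarily.

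\begin{algm}[Truncated power method for the hat matrix]\label{alg}\hfill
\begin{enumerate}
\item Take as input $H$, $s$, an integer $m$, and a finite list $\mathcal U$ of $T\times r$ matrices.
\item Let $U_0$ maximize $\tr(U'HU)$ over $\{\cT(Y):Y\in\mathcal U\}$.
\item Compute $U_j=\cT(HU_{j-1})$ for $j=1,\dots,m$, and return $U_m$.
\end{enumerate}
\end{algm}

\subsection{Choice of Starting Values}
We use two lists. For $0\le k\le\min(N,T)-r$, let $\wh U$ contain the leading $k+r$ left singular vectors of $X$. The \emph{spectral list of order $k$} consists of the matrices $\wh UO$, where $O$ runs over a $1/20$-net, in Frobenius norm, of $\{O\in\RR^{(k+r)\times r}:\|O\|_F\le\sqrt r\}$. A cubic grid gives such a net with at most $C^{k+1}$ points, which is polynomial for $k=O(\log T)$.

For the \emph{coordinate list}, put $y_t=\{H-T^{-1}\tr(H)I\}\iota_t$. The list consists of the at most $T^r$ matrices whose columns are chosen from $y_t/\|y_t\|_{(s)}$, $y_t\ne0$. Nets over leading eigenspaces and coordinate restarts are both familiar in sparse PCA; see Asteris et al.\ (2015) and Kumar et al.\ (2026).

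\section{Theoretical Properties}

We first give upper bounds for (\ref{est}), then for Algorithm \ref{alg}, and finally the lower bounds. In the theorems, constants depend only on $r$, on the number $K$ below, and on $\epsilon\in(0,1)$ where it appears.

\begin{assumption}\label{a1}
$V\in\VV(s,s^*)$, and $\Lambda$ has rank $r$.
\end{assumption}
\begin{assumption}\label{a2}
$E=ZA'$, where $A$ is a nonrandom $N\times N_0$ matrix of rank $N$. The entries of the $T\times N_0$ matrix $Z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. We write $\Sigma=AA'$.
\end{assumption}
\begin{assumption}\label{a3}
The entries of $Z$ have densities bounded by $K$.
\end{assumption}

Assumption \ref{a2} allows every positive definite $\Sigma$. Gao's errors have a diagonal $A$ whose diagonal entries are bounded above and below. Assumption \ref{a3} is used only to reach the sharp boundary. We need neither distinct factor strengths nor $s\asymp T$.

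With $\Sigma_\mu=\Sigma+\mu I$ and $W_\mu=\Sigma_\mu^{-1}\Lambda(\Lambda'\Sigma_\mu^{-1}\Lambda)^{-1}$, define
\[
d_\mu=\tr(\Sigma\Sigma_\mu^{-1}),\quad \kappa_\mu=\frac{\|\Sigma\|}{\|\Sigma\|+\mu},\quad
\theta_\mu=\lambda_{\min}(\Lambda'\Sigma_\mu^{-1}\Lambda),\quad \omega_\mu=\|W_\mu'\Sigma W_\mu\|.
\]
Here $d_\mu$ is an effective number of series, and $\omega_\mu$ is the largest error variance in a row of the infeasible ridge-GLS estimator $XW_\mu$ of $F$. Our squared rate is
\[
\cR_\mu=\frac{s\log(eT/s)}{T}\Big(\omega_\mu+\frac{\kappa_\mu d_\mu}{T\theta_\mu^2}\Big).
\]

\begin{theorem}\label{t1}
There are constants $c_0,C_0,C>0$ with the following property. If Assumptions \ref{a1}--\ref{a2} hold and
\begin{equation}\label{cond}
d_\mu+\kappa_\mu\ell\le c_0T,\qquad \theta_\mu\ge C_0,
\end{equation}
then the estimator (\ref{est}) satisfies
\[
\PP\{\rho^2(\wh V,V)>x\cR_\mu\}\le C/x+C/T\qquad\text{for all }x>0.
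\]
Moreover, $\cR_\mu\le2\kappa_\mu\ell/(T\theta_\mu)\le2\ell/(Ta_0)$.
\end{theorem}

\begin{remark}
Since $d_\mu\le\tr(\Sigma)/\mu$, the first condition in (\ref{cond}) holds for every $N$ and $\Sigma$ if $s/T$ is below a small constant and $\mu\ge C\tr(\Sigma)/T$. It holds for every $s\le T$ if also $\mu\ge C\|\Sigma\|$.
\end{remark}

Without a ridge, the GLS rate is attained as soon as the inactive dates of each factor outnumber the series by a fixed fraction of $T$.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold, $\mu=0$ and $N+s^*\le(1-\epsilon)T$. Suppose that $\theta_0$ exceeds a sufficiently large constant.

(i) Under Assumptions \ref{a2}--\ref{a3}, for all $x>0$,
\[
\PP\Big\{\rho^2(\wh V,V)>x\,\frac{s\log(eT/s)}{T\,\lambda_{\min}(\Lambda'\Sigma^{-1}\Lambda)}\Big\}\le\frac Cx+\frac CT .
\]

(ii) Suppose instead that $E=ZA'$ with $\vect Z=\Phi\vect Z_0$, where $Z_0$ and $A$ are as in Assumptions \ref{a2}--\ref{a3} and $\Phi$ is nonrandom with $\|\Phi\|,\|\Phi^{-1}\|\le K$. Then $\rho^2(\wh V,V)\le C/\theta_0$ with probability at least $1-Ce^{-T}$.
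\end{theorem}

\begin{remark}
(i) The estimator uses no knowledge of $\Sigma$, and the constants do not depend on $\Sigma$. Gao's stock panel has $N=332$, $T=3273$ and an estimated $s=211$, so that $N+s\approx T/6$.\\
(ii) Part (ii) allows serial correlation and changing volatility, including the Gaussian autoregressive errors in Gao's simulations. There $\Sigma=AA'$ is within constant factors of the error covariance at every date. When $s\asymp T$, the two parts give the same rate.
\end{remark}

The next theorem transfers the bound of Theorem \ref{t1} to the algorithm.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a2} and (\ref{cond}) hold, with $c_0$ small enough and $C_0$ large enough. Write $\pi(x)=\PP\{\rho^2(U_m,V)>x\cR_\mu+4^{-m}\}$.

(i) Suppose that some nonrandom orthogonal projection $P_0$ of rank $N-k$ satisfies
\begin{equation}\label{init}
\lambda_{\min}(\Lambda'P_0\Lambda)\ge C_0\{\|P_0\Sigma P_0\|+\tr(P_0\Sigma P_0)/T\}.
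\end{equation}
Then the spectral list of order $k$ gives $\pi(x)\le C/x+C/T$.

(ii) The coordinate list gives $\pi(x)\le C/x+C/T+Cs\ell\kappa_\mu d_\mu/T^2$.
\end{theorem}

\begin{remark}\label{rcomp}
The algorithm does not need to know $P_0$. By part (ii), the GLS rate is attained in polynomial time for every $\Sigma$ when $\theta_0\ge C_0$, $N\le cT$ and $Ns^2\log(eT/s)=o(T^2)$. Up to logarithms, this is the range of Demanet and Hand (2014). For a single noiseless vector, Mao and Wein (2021) reach the wider range $Ns\ll T^{3/2}$ and give evidence of computational hardness beyond it. We do not claim a polynomial-time algorithm on the whole range of Theorem \ref{t2}.
\end{remark}

\begin{corollary}\label{c1}
Under Assumptions 1--7 of Gao (2024), take $s=\min(T,rs^*)$, $\mu=\{N(1+N/T)\}^{1/2}$, $m\ge\log_2(NT)$ and the spectral list of order zero. As $N,T\to\infty$ in any manner, and without requiring $s^*\asymp T$,
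\[
\rho(U_m,V)=O_p\Big(\sqrt{\frac{s^*\log(eT/s^*)}{NT}}\Big).
\]
\end{corollary}

For $s^*\asymp T$ this is $N^{-1/2}$, so the logarithm and the last two terms of (\ref{gao}) disappear. The rate is the known one for white noise. We record it to show that nothing is lost in the original setting.

We turn to optimality. For $0\le a\le\theta$, let $\mathcal P(a,\theta)$ be the class of models (\ref{model}) with independent $N(0,\Sigma)$ error rows and
\[
V\in\VV(s),\qquad 0\prec\Sigma\preceq I,\qquad \lambda_{\min}(\Lambda'\Lambda)\ge a,\qquad \lambda_{\min}(\Lambda'\Sigma^{-1}\Lambda)\ge\theta .
\]
The bound $\Sigma\preceq I$ only fixes the scale. Let $\mathcal M(a,\theta)$ be the infimum of all $x$ for which some estimator $\widetilde V$ has $\sup_{\mathcal P(a,\theta)}\PP\{\rho^2(\widetilde V,V)>x\}\le1/2$.

\begin{theorem}\label{t4}
Let $s>r$, and let $T$ and $\theta$ exceed sufficiently large constants.

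(i) If $N+s\le(1-\epsilon)T$, then $\mathcal M(a,\theta)\asymp\ell/(T\theta)$ for every $a$. The lower bound holds even if $\Lambda$ and $\Sigma$ are known.

(ii) If $N+s\ge(1+\epsilon)T$, then $\mathcal M(a,\theta)\ge c\min\{1,\ell/(Ta)\}$, however large $\theta$ is. If also $a\ge C(1+N/T)$, then $\mathcal M(a,\theta)\asymp\ell/(Ta)$.
\end{theorem}

\begin{remark}
Suppose that $N/T\to\gamma\in(0,\infty)$ and $s/T\to\delta\in(0,1]$. Since the loss is bounded, Theorem \ref{t4} gives, for every $a\in[0,\theta]$,
\[
\mathcal M(a,\theta)\asymp\begin{cases}1/\theta,&\gamma+\delta<1,\\ \min(1,1/a),&\gamma+\delta>1.\end{cases}
\]
Below the boundary, ignorance of $\Sigma$ costs only a constant factor. Above it, and in particular for dense factors, a large $\theta$ brings no gain in the worst case.
\end{remark}

\section{An Application to Panels with Dense Factors}

Suppose that, besides the sparse factors, $k$ ordinary factors with loadings $\Psi\in\RR^{N\times k}$ act on all dates. Then $\Sigma=\Psi\Psi'+\Sigma_u$. If both kinds of factors are strong, $a_0$ stays bounded.

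\begin{proposition}\label{p1}
Let Assumptions \ref{a1}--\ref{a2} hold with $\Sigma=\Psi\Psi'+\Sigma_u$, where $k$ is fixed, $\Sigma_u\succeq0$ and $\|\Sigma_u\|$ is bounded. Let the eigenvalues of $(\Lambda,\Psi)'(\Lambda,\Psi)/N$ be bounded away from zero and infinity, and let $N,T\to\infty$.

(i) There are constants $\delta_0,C_2>0$ such that, for $s\le\delta_0T$, $\mu=C_2(1+N/T)$ and $m\ge\log_2(NT)$, Algorithm \ref{alg} with the spectral list of order $k$ satisfies
\[
\rho(U_m,V)=O_p\Big\{\sqrt{\frac{s\log(eT/s)}T}\Big(\frac1{\sqrt N}+\frac1T\Big)\Big\}.
\]

(ii) Let $r=k=1$, $\Sigma_u=I$, $\|\Lambda\|^2=\|\Psi\|^2=N$ and $\Lambda'\Psi=\nu N$ for a fixed $\nu\in(0,1)$. If the errors are Gaussian and $s/T\to\delta>0$, the sparse APCA estimator $\wh v$ satisfies $\rho(\wh v,V)\ge\nu^2\delta/\sqrt2-o_p(1)$.
\end{proposition}

Thus one dense factor can make sparse APCA inconsistent. In the same model, Algorithm \ref{alg} runs in polynomial time and has a bound no larger than (\ref{gao}), with no relation imposed between $N$ and $T$.

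\section{Conclusion}

Sparsity over time does more than aid interpretation. When the inactive dates outnumber the series, it replaces the assumption of weak cross-sectional dependence and delivers the GLS rate. Our analysis takes $r$ and an upper bound $s$ as given, and it requires $\theta_\mu$ to exceed a constant. Weaker signals, the window $N+s=(1+o(1))T$, and the computational gap in Remark \ref{rcomp} remain open.

\appendix
\section*{Supplementary Material}
\section{Mathematical Proofs}

Besides Fano's inequality and the usual bounds for extreme singular values of Gaussian matrices, we use three published results.

\begin{itemize}
\item[(F1)] (Liaw et al., 2017; Vershynin, 2018, Section 9.1.) Under Assumption \ref{a2}, for a fixed matrix $D$, a fixed $J\subset[T]$ and $y>0$, with probability at least $1-2e^{-y}$,
\[
\sup_{\|x\|=1}\big|\|Z_JDx\|-|J|^{1/2}\|Dx\|\big|\le C(\|D\|_F+\sqrt y\,\|D\|).
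\]
\item[(F2)] (Rudelson and Vershynin, 2015, Theorem 1.1.) If a random vector has independent coordinates with densities at most $K$, its orthogonal projection onto a $q$-dimensional subspace has density at most $(CK)^q$.
\item[(F3)] (Massart, 2007, Lemma 4.10.) For $1\le j\le n/4$, there is a set of vectors in $\{0,1\}^n$, each with $j$ ones, with pairwise Hamming distances at least $j/2$ and log-cardinality at least $cj\log(n/j)$.
\end{itemize}

We drop the subscript $\mu$ from $d,\kappa,\theta,\omega$, and note that $\kappa\le\min(1,d)$. Fix a set $J_0$ of $s$ dates containing the nonzero rows of $V$. Vectors in $\RR^T$ are embedded in $\RR^{T+N}$ by appending zeros. The seminorm $\|\cdot\|_{(s)}$ still involves only the first $T$ rows.

Let $L=\Sigma_\mu^{-1/2}\Lambda$, let the columns of $Q$ be an orthonormal basis of $\ker L'$, and put
\[
\bar E=\binom{E/\sqrt T}{\sqrt\mu\,I_N}\Sigma_\mu^{-1/2},\qquad G=\bar EQ,\qquad \Xi=\bar EL(L'L)^{-1}.
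\]
Let $P$ and $R$ be the projections onto $\col(G)^\perp$ and $\col(V+\Xi,G)^\perp$. The matrix obtained by stacking $X$ on $\sqrt{T\mu}\,I_N$ has column space $\col(VL'+\bar E)=\col(V+\Xi,G)$. Hence $H$ is the upper left $T\times T$ block of $I-R$, and
\begin{equation}\label{obj}
\tr(U'HU)=r-\|RU\|_F^2\qquad\text{for }U\in\VV(s).
\end{equation}

Let $z_t'$, $g_t'$ and $\xi_t'$ be the rows of $Z$, $G$ and $\Xi$. For $t\le T$,
\[
g_t=Q'\Sigma_\mu^{-1/2}Az_t/\sqrt T,\qquad \xi_t=W_\mu'Az_t/\sqrt T,
\]
and the remaining rows are nonrandom. The matrix $\Omega=T\,\EE g_tg_t'$ has $\|\Omega\|\le\kappa$ and $\tr\Omega\le d$, while $\|\EE\xi_t\xi_t'\|=\omega/T$. Since $\EE\bar E'\bar E=I$, we also have $\EE G'\Xi=0$.

Let $\mathcal C(n)$ be the set of sums of a vector in $\col(V)$ and an $n$-sparse vector in $\RR^T$. For a large constant $C_1\ge2$, let $\cE(\phi,n)$ be the event that
\[
\|\bar E\|\le C_1,\quad \|\Xi_{[T]}\|\le C_1\sqrt\omega,\quad \sigma_{\min}(G)\ge\phi,\quad \|Pu\|\ge\phi\|u\|\ \text{ for all }u\in\mathcal C(n).
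\]
Constants in Lemmas \ref{l2} and \ref{l3} may also depend on $\phi$.

\begin{lemma}\label{l1}
(i) Under Assumptions \ref{a1}--\ref{a2}, for each $\phi\in(0,1)$ there is $c_0>0$ such that $d+\kappa\ell\le c_0T$ implies $\PP\{\cE(\phi,s)\}\ge1-Ce^{-\ell}$.

(ii) In either part of Theorem \ref{t2}, there is a constant $\phi>0$ such that $\PP\{\cE(\phi,s^*)\}\ge1-Ce^{-T}$.
\end{lemma}

\begin{proof}
In all cases, $u'ZDx$ has sub-Gaussian norm at most $C\|D\|$ for unit vectors $u,x$. If $D$ has at most $T$ columns, a union bound over $1/4$-nets therefore gives $\|ZD\|\le C_1\sqrt T\|D\|$ with probability at least $1-2e^{-T}$. Taking $D=A'W_\mu$ bounds $\Xi_{[T]}$. In case (ii), taking $D=A'\Sigma^{-1/2}$ bounds $\bar E$.

(i) Let $D=A'\Sigma_\mu^{-1/2}$, so that $\|D\|_F^2=d$ and $\|D\|^2=\kappa$. For a unit vector $x$,
\[
\|\bar Ex\|^2=\|ZDx\|^2/T+\mu\|\Sigma_\mu^{-1/2}x\|^2,\qquad 1=\|Dx\|^2+\mu\|\Sigma_\mu^{-1/2}x\|^2 .
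\]
By (F1) with $y=\ell$, all singular values of $\bar E$, and hence of $G$, are within $C\sqrt{c_0}$ of one. Next apply (F1) with $y=2\ell$ to the at most $e^\ell$ sets $J=J_0\cup J_1$ with $|J_1|=s$. With probability at least $1-2e^{-\ell}$, all of them satisfy $\|\bar E_J\|\le C\sqrt{c_0}$. Each $u\in\mathcal C(s)$ is supported on such a set, so
\[
\|(I-P)u\|\le\|G'u\|/\sigma_{\min}(G)\le C\sqrt{c_0}\,\|u\|.
\]
It remains to choose $c_0$ small.

(ii) The appended rows vanish, so we work in $\RR^T$. Part (i) of Theorem \ref{t2} is the case $\Phi=I$. We have $G=ZD/\sqrt T$, where $D=A'\Sigma^{-1/2}Q$ has $N-r$ orthonormal columns. For $|J|=s^*$, let $\mathcal L_J$ be spanned by $\col(V)$ and $\{\iota_t:t\in J\}$. Let $O$ be an orthonormal basis of $\mathcal L_J^\perp$, whose dimension $q$ satisfies
\[
T\ge q\ge T-s^*-r\ge N-r+\epsilon T.
\]
For a unit vector $x$,
\[
\sqrt T\,O'Gx=\{(Dx)'\otimes O'\}\Phi\vect Z_0 .
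\]
The matrix acting on $\vect Z_0$ has $q$ singular values, all at least $1/K$. By (F2), this vector has density at most $C^q$. A ball of radius $2\tau\sqrt T$ in $\RR^q$ has volume at most $(C\tau\sqrt{T/q})^q$, so
\[
\PP\{\operatorname{dist}(Gx,\mathcal L_J)\le2\tau\}\le(C\tau)^q\qquad(0<\tau<1).
\]
Take a union bound over the at most $2^T$ sets $J$ and over a $(\tau/C_1)$-net of the unit sphere with at most $(3C_1/\tau)^{N-r}$ points. The total is at most $C^T\tau^{\epsilon T}\le e^{-T}$ for a small constant $\tau$. Together with $\|G\|\le C_1$, this gives, for all $x$ and $J$,
\[
\operatorname{dist}(Gx,\mathcal L_J)\ge\tau\|x\|\ge\phi\|Gx\|,\qquad\phi=\tau/C_1.
\]
In particular $\sigma_{\min}(G)\ge\phi$. If $P_J$ projects onto $\mathcal L_J$, then also $\|P_J(I-P)\|^2\le1-\phi^2$. Transposing gives $\|Pu\|\ge\phi\|u\|$ on $\mathcal L_J$.
\end{proof}

The next lemma shows that projecting out the $N-r$ noise directions in $G$ does not add a term proportional to $N$ to the complexity $\ell$. The matrices $P$ and $\Xi$ are dependent in general, so we leave out one date at a time.

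\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a2} hold, $\cE=\cE(\phi,n)$ with $n\ge1$, and $\bar p=T^{-1}\sum_{t\le T}P_{tt}$. For every fixed unit vector $u\in\RR^T$,
\[
\EE\{1_\cE\|P\Xi\|_{(s)}^2\}\le C\ell\omega/T,\qquad
\EE\{1_\cE\|(P-\bar pI)u\|_{(s)}^2\}\le C\ell\kappa d/T^2 .
\]
\end{lemma}

\begin{proof}
Suppose that the coordinates of $y\in\RR^T$ satisfy $\EE\exp(y_t^2/b^2)\le2$, with arbitrary dependence. Convexity gives $\exp\{\|y\|_{(s)}^2/(sb^2)\}\le s^{-1}\sum_t\exp(y_t^2/b^2)$. Thus $\|y\|_{(s)}^2$ exceeds $sb^2\{\log(2T/s)+x\}$ with probability at most $e^{-x}$, and
\begin{equation}\label{max}
\EE\|y\|_{(s)}^4\le Cb^4\ell^2 .
\end{equation}

For $t\le T$, let $G_{-t}$ be $G$ with row $t$ set to zero. On $\cE$ we have $P_{tt}=\|P\iota_t\|^2\ge\phi^2$. Also $(g_t'x)^2=\{\iota_t'(I-P)Gx\}^2\le(1-P_{tt})\|Gx\|^2$. Hence $\sigma_{\min}(G_{-t})\ge\phi^2$ on $\cE$. Define $M_t=(G_{-t}'G_{-t})^{-1}$ when $\sigma_{\min}(G_{-t})\ge\phi^2$, and $M_t=0$ otherwise. Then $M_t$ is independent of $z_t$ and $\|M_t\|\le\phi^{-4}$. On $\cE$, the Sherman--Morrison formula gives, for every $w\in\RR^{T+N}$,
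\begin{equation}\label{loo}
P_{tt}=\frac1{1+g_t'M_tg_t},\qquad (Pw)_t=P_{tt}(w_t-g_t'b_t),\qquad b_t=M_tG_{-t}'w .
\end{equation}
Let $w$ be either $u$ or a column of $\Xi$. Then $b_t$ is independent of $z_t$. So $y_t=g_t'b_t/\|b_t\|$, taken as zero if $b_t=0$, has sub-Gaussian norm at most $C\sqrt{\kappa/T}$. With $b_*=\max_t\|b_t\|$, we obtain on $\cE$
\begin{equation}\label{off}
\|(P-\diag P)w\|_{(s)}\le b_*\|y\|_{(s)}.
\end{equation}

First let $w$ be a column of $\Xi$. As $\EE G'w=0$, the nonrandom sum $\sum_{j>T}g_jw_j$ equals $-\sum_{j\le T}\EE g_jw_j$, whose norm is at most $\sqrt{\kappa\omega}$. On $\cE$ it follows that
\[
\|G_{-t}'w\|\le\|G\|\,\|\Xi_{[T]}\|+\sqrt{\kappa\omega}\le C\sqrt\omega,
\]
so $b_*\le C\sqrt\omega$. Each $w_t$ with $t\le T$ has sub-Gaussian norm at most $C\sqrt{\omega/T}$. Apply (\ref{max}) to $w$ and to $y$, use (\ref{off}), and sum over the $r$ columns. This proves the first claim.

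Now let $w=u$. Then $b_*^2\le C(\|G'u\|^2+\sum_tu_t^2\|g_t\|^2)$. The vectors $G'u$ and $g_t$ are linear in $Z$, and their squared norms have mean at most $d/T$. Each coordinate has $L^4$ norm at most $C$ times its $L^2$ norm, so Minkowski's inequality gives $\EE b_*^4\le C(d/T)^2$. By Cauchy--Schwarz and (\ref{max}),
\[
\EE\{b_*^2\|y\|_{(s)}^2\}\le C\ell\kappa d/T^2 .
\]

It remains to treat the diagonal. On $\cE$ put $p_*=[1+\tr\{\Omega(G'G)^{-1}\}/T]^{-1}$. The matrix $M_t-(G'G)^{-1}$ has rank at most one and norm at most $\phi^{-4}$. By (\ref{loo}),
\[
|P_{tt}-p_*|\le|g_t'M_tg_t-\tr(\Omega M_t)/T|+C\kappa/T .
\]
Given $M_t$, the first term is the absolute value of a centered quadratic form in independent variables with bounded fourth moments. Its second moment is at most $C\tr\{(\Omega M_t)^2\}/T^2\le C\kappa d/T^2$. Hence $\EE1_\cE(P_{tt}-p_*)^2\le C\kappa d/T^2$, and averaging gives the same bound for $\bar p-p_*$. Therefore $\EE1_\cE\sum_tu_t^2(P_{tt}-\bar p)^2\le C\kappa d/T^2$, which with (\ref{off}) proves the second claim.
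\end{proof}

\begin{lemma}\label{l3}
Suppose that $\zeta=C_1/\sqrt\theta\le\phi/4$. On $\cE=\cE(\phi,n)$,
\begin{equation}\label{curv}
\|RV\|\le\zeta,\qquad\|Ru\|\ge(\phi-\zeta)\|u\|\quad\text{for }u\in\mathcal C(n)\text{ with }V'u=0,
\end{equation}
and $RV=\bar pVB+\Gamma$ with $\|B\|\le2\zeta/\phi$ and $\|\Gamma\|\le3\zeta/\phi$. Under the assumptions of Lemma \ref{l2}, moreover, $\EE\{1_\cE\|\Gamma\|_{(2s)}^2\}\le C\cR_\mu$.
\end{lemma}

\begin{proof}
Put $Y=V+\Xi$. We have $\|\Xi\|\le\zeta$, so $\sigma_{\min}(PY)\ge\phi/2$ and $R=P-PY(Y'PY)^{-1}Y'P$. Since $RY=0$, we get $RV=-R\Xi$ and the first bound. For $u$ as in (\ref{curv}), there is $x\in\RR^r$ with $Ru=P(u-Yx)$. Using $\|u-Vx\|^2=\|u\|^2+\|x\|^2$,
\[
\|Ru\|\ge\phi\|u-Vx\|-\zeta\|x\|\ge(\phi-\zeta)\|u\| .
\]
The decomposition holds with
\[
B=(Y'PY)^{-1}Y'P\Xi,\qquad\Gamma=(P-\bar pI)VB-P\Xi(I-B).
\]
Here $\|B\|\le\|\Xi\|/\sigma_{\min}(PY)\le2\zeta/\phi$ and $\|\Gamma\|\le\|RV\|+\|B\|\le3\zeta/\phi$. Because $V$ has at most $s$ nonzero rows, we also have $\|B\|\le4\phi^{-2}(\|P\Xi\|_{(s)}+\zeta^2)$. Combining this with $\|(P-\bar pI)V\|_F\le\sqrt r$ gives
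\[
\|\Gamma\|_{(s)}\le C\|P\Xi\|_{(s)}+C\theta^{-1}\|(P-\bar pI)V\|_{(s)} .
\]
Now apply Lemma \ref{l2}, with $u$ equal to each column of $V$.
\end{proof}

\begin{lemma}\label{l4}
If $\|Y-VO\|_{(2s)}\le h$ for an $r\times r$ matrix $O$ with $\sigma_{\min}(O)\ge\sigma>2h$, then $\|(I-VV')\cT(Y)\|_F\le2h/(\sigma-2h)$.
\end{lemma}

\begin{proof}
Let $J_1$ be the set of retained rows and $J=J_0\cup J_1$. The matrix $Y_{J_1}$ is a best approximation of $Y_J$ with $s$ nonzero rows, so $\|Y_{J_1}-Y_J\|_F\le\|VO-Y_J\|_F\le h$. Thus $\|Y_{J_1}-VO\|_F\le2h$. Consequently $\|(I-VV')Y_{J_1}\|_F\le2h$ and $\sigma_{\min}(Y_{J_1})\ge\sigma-2h$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{t1} and \ref{t2}]
Work on the event of Lemma \ref{l1}, with $\phi=1/2$ for Theorem \ref{t1}, and let $\theta$ be large enough that $\zeta\le\phi/4$. Write $\wh V=VO+\Delta$ with $O=V'\wh V$. The matrix $\Delta$ has at most $2s$ nonzero rows, and its columns lie in $\mathcal C(s^*)$ and are orthogonal to $V$. By (\ref{obj}), $\|R\wh V\|_F^2\le\|RV\|_F^2$, that is,
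\[
\|R\Delta\|_F^2\le\tr\{V'RV(I-OO')\}-2\tr(\Delta'RVO).
\]
The matrix $I-OO'$ is positive semidefinite with trace $\|\Delta\|_F^2$. So (\ref{curv}) yields
\begin{equation}\label{basic}
\tfrac12\phi^2\|\Delta\|_F^2\le\{(\phi-\zeta)^2-\zeta^2\}\|\Delta\|_F^2\le2|\tr(\Delta'RVO)| .
\end{equation}
The right side is at most $2\sqrt r\,\zeta\|\Delta\|_F$, which proves Theorem \ref{t2}(ii).

Since $\Delta'RV=\Delta'\Gamma$, the right side of (\ref{basic}) is also at most $2\|\Gamma\|_{(2s)}\|\Delta\|_F$. Hence $\EE\{1_\cE\,\rho^2(\wh V,V)\}\le C\cR_\mu$ by Lemma \ref{l3}. Markov's inequality and $e^{-\ell}\le1/T$ give the probability bound.

Finally, $\Sigma\preceq\kappa\Sigma_\mu$ implies $\omega\le\kappa/\theta$. In both theorems $d\le T$ and $\theta\ge1$, so $\cR_\mu\le2\kappa\ell/(T\theta)$. This gives Theorem \ref{t2}(i). The last claim of Theorem \ref{t1} follows from $\theta\ge\lambda_{\min}(\Lambda'\Lambda)/(\|\Sigma\|+\mu)$.
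\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
Fix a sufficiently small $\alpha>0$ depending only on $r$, and put $\phi=\sqrt{1-\alpha^2}$. Choose $c_0$ by Lemma \ref{l1}(i) and $C_0$ so that $\zeta\le\alpha$, and work on $\cE(\phi,s)$. For $U\in\VV(s)$ write $\Delta(U)=(I-VV')U$.

\emph{Step 1: contraction.} Let $U=VO+\Delta\in\VV(s)$ with $\Delta=\Delta(U)$ and $\|\Delta\|_F\le1/2$. Then $HU$ consists of the first $T$ rows of
\[
(I-R)U=V(I-\bar pB)O-\Gamma O+(I-R)\Delta .
\]
By (\ref{curv}), $\|(I-R)\Delta\|_F^2\le\{1-(1-2\alpha)^2\}\|\Delta\|_F^2\le\|\Delta\|_F^2/64$. Since $\sigma_{\min}(O)\ge\sqrt3/2$, Lemma \ref{l3} gives $\sigma_{\min}\{(I-\bar pB)O\}\ge3/4$ and $\|\Gamma\|_F\le1/16$. Lemma \ref{l4}, with $h=\|\Gamma\|_{(2s)}+\|\Delta\|_F/8\le1/8$, yields
\[
\|\Delta(\cT(HU))\|_F\le4\|\Gamma\|_{(2s)}+\|\Delta\|_F/2\le1/2 .
\]
If $\|\Delta(U_0)\|_F\le1/2$, induction gives $\|\Delta(U_m)\|_F\le8\|\Gamma\|_{(2s)}+2^{-m-1}$. Then $\rho^2(U_m,V)\le256\|\Gamma\|_{(2s)}^2+4^{-m}$, and Lemma \ref{l3} and Markov's inequality apply.

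\emph{Step 2: selection.} By (\ref{curv}), every $U\in\VV(s)$ satisfies
\[
(1-2\alpha)\|\Delta(U)\|_F-\sqrt r\,\alpha\le\|RU\|_F\le\|\Delta(U)\|_F+\sqrt r\,\alpha .
\]
By (\ref{obj}), $U_0$ minimizes $\|RU\|_F$ among the candidates. So $\|\Delta(U_0)\|_F\le1/2$ provided that
\begin{equation}\label{good}
\|\Delta(\cT(Y))\|_F\le1/4\quad\text{for some }Y\in\mathcal U.
\end{equation}

\emph{Step 3: the spectral list.} The matrix $X-EP_0$ has rank at most $k+r$, so $\|(I-\wh U\wh U')X\|\le\|EP_0\|$. Since $XP_0=\sqrt T\,V\Lambda'P_0+EP_0$,
\[
\|(I-\wh U\wh U')V\|^2\le\frac{4\|EP_0\|^2}{T\lambda_{\min}(\Lambda'P_0\Lambda)} .
\]
By (F1), $\|EP_0\|^2\le C\{T\|P_0\Sigma P_0\|+\tr(P_0\Sigma P_0)\}$ with probability at least $1-2e^{-T}$. For large $C_0$, (\ref{init}) then gives $\|V-\wh U\wh U'V\|_F\le1/20$. Approximating $\wh U'V$ by a point of the net produces $Y\in\mathcal U$ with $\|Y-V\|_F\le1/10$. Lemma \ref{l4} gives (\ref{good}).

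\emph{Step 4: the coordinate list.} Let $\Pi=P-R$, a projection of rank $r$. The vector $y_t$ consists of the first $T$ entries of
\[
\Pi\iota_t-(P-\bar pI)\iota_t-\Big(T^{-1}\sum_{j\le T}\Pi_{jj}\Big)\iota_t ,
\]
and the last coefficient is at most $r/T$. Put $n_t=\|y_t-\Pi\iota_t\|_{(2s)}$. By Lemma \ref{l2} and Markov's inequality, we may assume that $\sum_{t\in J_0}n_t^2\le\alpha^4$, at a cost in probability of $Cs\ell\kappa d/T^2+C/T$.

The projections $\Pi$ and $VV'$ have equal rank, so
\[
\|\Pi-VV'\|=\|(I-\Pi)V\|\le\|(I-P)V\|+\|RV\|\le2\alpha .
\]
Let $o_t=V'\Pi\iota_t$. Then $\|\Pi\iota_t-Vo_t\|\le2\alpha\|\Pi\iota_t\|\le3\alpha\|o_t\|$. The $o_t'$ are the rows of $\Pi V$, so $\sum_{t\in J_0}o_to_t'\succeq(1-2\alpha)^2I$ and $\sum_t\|o_t\|^2\le r$.

Call $t\in J_0$ good if $n_t<\alpha\|o_t\|$. The other dates of $J_0$ contribute at most $\alpha^2$ to $\sum\|o_t\|^2$, so $\sum_{t\text{ good}}o_to_t'\succeq I/2$. For each unit $x\in\RR^r$, some good $t$ therefore has $(x'o_t)^2\ge\|o_t\|^2/(2r)$. Choose good dates $t_1,\dots,t_r$ in turn, each time with $x$ orthogonal to the vectors $o_{t_j}$ already chosen. The matrix $O$ with columns $o_{t_j}/\|o_{t_j}\|$ has $|\det O|\ge(2r)^{-r/2}$ and $\|O\|\le\sqrt r$. Hence $\sigma_{\min}(O)\ge(2r)^{-r}$.

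For good $t$ we have $\|y_t-Vo_t\|_{(2s)}\le4\alpha\|o_t\|$ and $\|Vo_t\|_{(s)}=\|o_t\|$, so
\[
\Big\|\frac{y_t}{\|y_t\|_{(s)}}-\frac{Vo_t}{\|o_t\|}\Big\|_{(2s)}\le\frac{8\alpha}{1-4\alpha}\le16\alpha .
\]
The member $Y$ of the list formed from $t_1,\dots,t_r$ thus has $\|Y-VO\|_{(2s)}\le16\sqrt r\,\alpha$. Lemma \ref{l4} gives (\ref{good}).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c1}]
Condition on $F$ and $\Lambda$. If $F'F/T=I$ holds only in the limit, take $V=F(F'F)^{-1/2}$, which has the same nonzero rows and column space, and transform $\Lambda$ accordingly. Gao's assumptions give Assumption \ref{a2}, $\|\Sigma\|\le C$, and $\lambda_{\min}(\Lambda'\Lambda)\ge cN$ with probability tending to one. Our choice of $\mu$ satisfies $\mu/(1+N/T)\to\infty$ and $N/\mu\to\infty$. Hence $d/T\to0$, $\kappa\to0$ and $\theta\to\infty$, and (\ref{init}) holds with $P_0=I$. Apply Theorem \ref{t3}(i) for the class $\VV(s)$, with $\cR_\mu\le C\ell/(NT)$ and $\ell\le rs^*\log(eT/s^*)$.
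\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
In this proof $\theta$ is the parameter of the class. The upper bound in (i) is Theorem \ref{t2}(i). For (ii), take $\mu$ equal to a large multiple of $1+N/T$. Then $d_\mu\le N/\mu$, $\kappa_\mu\le1/\mu$ and $\theta_\mu\ge a/(1+\mu)$, so Theorem \ref{t1} applies with $a_0\ge a$.

\emph{Step 1: reduction to one factor.} Let factors $2,\dots,r$ be the last $r-1$ coordinate vectors of $\RR^T$, multiplied by $\sqrt T$. Let each load with coefficient $\sqrt\theta$ on its own series, which has independent standard normal errors and no other loading. These series are uninformative about the rest. There remains a one-factor model with $p+1$ series, where $p=N-r$. Its normalized factor $v$ must vanish on the last $r-1$ dates and have at most $s_1=s-r+1\ge2$ nonzero entries. From $\widetilde V\widetilde V'$ subtract the known part of $VV'$, and take the nearest rank-one projection. This estimates $vv'$ with error at most $2\rho(\widetilde V,V)$, so it suffices to bound the error for $v$.

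\emph{Step 2: a Fano bound.} Suppose that we observe $y\sim N(bv,\Omega_0)$, where $b^2\ge\ell$ and $\Omega_0\succeq cI$ are known. Apply (F3) with $n=T-r$ and $j=\min(s-r,\lfloor n/4\rfloor)$. This gives at least $e^{c\ell}$ binary vectors $w$. Put
\[
v_w=\big(\sqrt{1-h^2},\ hw'/\sqrt j,\ 0_{r-1}'\big)',\qquad h^2=c_1\ell/b^2 .
\]
Their pairwise squared distances lie in $[h^2/2,2h^2]$. Their inner products are nonnegative, so $\rho^2$ is at least the squared distance. The pairwise Kullback--Leibler divergences are at most $Cc_1\ell$. For small $c_1$ and large $T$, Fano's inequality shows that every estimator has $\rho^2\ge h^2/8$ with probability at least $3/4$ under the uniform prior on the $v_w$.

For (i), take the identity covariance and the loading vector $\sqrt\theta\,\iota_1$. Only the first series is informative, and Step 2 applies with $b^2=T\theta$.

\emph{Step 3: a family with a hidden quiet direction.} For (ii), put $a_1=\max(a,\ell/T)$ and $\eta^2=\min(1,a_1/\theta)$. Let the data be $(y,Z)/4$, where
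\[
y=u+Z\beta+\eta z_0,
\]
and $Z\in\RR^{T\times p}$ and $z_0\in\RR^T$ have independent standard normal entries. This is a one-factor model with
\[
v=\frac u{\|u\|},\qquad\lambda=\frac{\|u\|}{4\sqrt T}\,\iota_1,\qquad A=\frac14\begin{pmatrix}\eta&\beta'\\0&I_p\end{pmatrix}.
\]
If $\|\beta\|\le3$ and $\|u\|^2\ge16Ta_1$, then $\|A\|\le1$, $\|\lambda\|^2\ge a$ and $\|A^{-1}\lambda\|^2=16\|\lambda\|^2/\eta^2\ge\theta$. The model then belongs to the class. Give $\beta$ the prior $N(0,I_p/p)$. As $p\ge\epsilon T-r$, we have $\PP(\|\beta\|>3)=o(1)$. Here and below, $o(1)$ is uniform as $T\to\infty$.

Suppose first that $s\le\epsilon T/2$. Then $p\ge(1+\epsilon/3)T$, so $ZZ'/p\succeq cI$ with probability $1-o(1)$. Take $u=4\sqrt{Ta_1}\,v_w$. Given $Z$ and $w$, we have $y\sim N(u,ZZ'/p+\eta^2I)$. Step 2 gives $\rho^2\ge c\ell/(Ta_1)$ with probability at least $3/4-o(1)$.

Suppose next that $s>\epsilon T/2$, so that $a_1\ge\epsilon/2$. Let $u=u_0+g$ on the first $s_1$ dates and $u=0$ elsewhere. Here $u_0$ is fixed with $\|u_0\|=4\sqrt{Ta_1}+2\sqrt T$, and $g\sim N(0,I_{s_1})$ is independent of everything else. With probability $1-o(1)$,
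\[
16Ta_1\le\|u\|^2\le CTa_1 .
\]
Reveal $z_0$ to the statistician. Let $Z_1$ contain the first $s_1$ rows of $Z$ and $Z_2$ the others, and let $\Pi_0$ project onto $\ker Z_2$. Almost surely its rank is
\[
q=p-(T-s_1)\ge\epsilon T/2 .
\]
Given $Z$, the inactive dates reveal exactly $(I-\Pi_0)\beta$, which is independent of $(g,\Pi_0\beta)$. The remaining information is $g+Z_1\Pi_0\beta$. So the posterior of $g$ is Gaussian with covariance
\[
\Omega_1(I+\Omega_1)^{-1},\qquad\Omega_1=Z_1\Pi_0Z_1'/p .
\]
The matrix $p\Omega_1$ is standard Wishart of dimension $s_1$ with $q$ degrees of freedom. Also $q\le p\le q+T\le Cq$ and $cT\le s_1\le Cp$. Therefore $\tr\Omega_1\ge cT$ and $\|\Omega_1\|\le C$ with probability $1-o(1)$. On this event the posterior covariance has norm at most one and trace at least $cT$.

For any estimator $\widetilde v$, the vector $\chi=(I-\widetilde v\widetilde v')u$ is then Gaussian under the posterior, with covariance at most $I$ and $\EE\|\chi\|^2\ge cT-1$. Such a vector satisfies $\operatorname{Var}\|\chi\|^2\le4\EE\|\chi\|^2$. By Chebyshev's inequality, with probability $1-o(1)$,
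\[
\rho^2(\widetilde v,v)=2\|\chi\|^2/\|u\|^2\ge c/a_1\ge c\ell/(Ta_1).
\]

In both cases the prior leaves the class with probability $o(1)$. Some member of the class therefore has $\rho^2\ge c\ell/(Ta_1)=c\min\{1,\ell/(Ta)\}$ with probability above $1/2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p1}]
(i) All but $k$ eigenvalues of $\Sigma$ are bounded, so $d\le k+CN/\mu$. The first condition in (\ref{cond}) thus holds for large $C_2$, small $\delta_0$ and large $T$. Let $P_0$ project onto $\col(\Psi)^\perp$. Then $\lambda_{\min}(\Lambda'P_0\Lambda)\ge cN$ and $\|P_0\Sigma P_0\|\le C$, which gives (\ref{init}). Also $\Sigma_\mu^{-1}\succeq P_0/(C+\mu)$, so $\theta_\mu\ge cN/\mu\to\infty$.

Next, $\mu\|W_\mu\|^2\le\|W_\mu'\Sigma_\mu W_\mu\|=1/\theta_\mu$, so $\|W_\mu\|^2\le C/N$. The right side of
\[
\Psi\Psi'W_\mu=\Lambda(\Lambda'\Sigma_\mu^{-1}\Lambda)^{-1}-(\Sigma_u+\mu I)W_\mu
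\]
has norm at most $C\mu/\sqrt N$. Since $\sigma_{\min}(\Psi)\ge c\sqrt N$, it follows that $\|\Psi'W_\mu\|\le C\mu/N$. Hence
\[
\omega_\mu+\theta_\mu^{-2}\le C(N^{-1}+\mu^2/N^2)\le C(N^{-1}+T^{-2}),
\]
and Theorem \ref{t3}(i) applies.

(ii) Write $v=V$. We may represent the data as $X=\sqrt T(v\Lambda'+z\Psi')+E_u$, where $z\sim N(0,I_T/T)$ and $E_u$ is standard Gaussian. As $\|E_u\|=o_p(\sqrt{NT})$, in operator norm
\[
S=(v+\nu z)(v+\nu z)'+(1-\nu^2)zz'+o_p(1).
\]
In probability, $v'z\to0$, $\|z\|\to1$ and $\|z_{J_0}\|^2\to\delta$. Thus $v'Sv=1+o_p(1)$ and $\|S\|\le2+o_p(1)$. The unit vector proportional to $v+\nu z_{J_0}$ is feasible, so $\wh v'S\wh v\ge1+\nu^2\delta-o_p(1)$. The only positive eigenvalue of $\wh v\wh v'-vv'$ is $\rho(\wh v,v)/\sqrt2$, and $S\succeq0$. Consequently
\[
\nu^2\delta-o_p(1)\le\tr\{S(\wh v\wh v'-vv')\}\le\|S\|\,\rho(\wh v,v)/\sqrt2 .\qedhere
\]
\end{proof}

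\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asteris, M., Papailiopoulos, D., Kyrillidis, A. and Dimakis, A. G. (2015). Sparse PCA via bipartite matchings. \emph{Advances in Neural Information Processing Systems} 28.
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.
\item Cai, T. T., Li, H. and Ma, R. (2021). Optimal structured principal subspace estimation: metric entropy and minimax rates. \emph{Journal of Machine Learning Research} 22.
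\item Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Annals of Statistics} 41, 3074--3110.
\item Choi, I. (2012). Efficient estimation of factor models. \emph{Econometric Theory} 28, 274--308.
\item Connor, G. and Korajczyk, R. A. (1986). Performance measurement with the arbitrage pricing theory: a new framework for analysis. \emph{Journal of Financial Economics} 15, 373--394.
\item Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
\item Demanet, L. and Hand, P. (2014). Scaling law for recovering the sparsest element in a subspace. \emph{Information and Inference} 3, 295--309.
\item Gao, Z. (2024). Sparse asymptotic PCA: identifying sparse latent factors across time horizon in high-dimensional time series. arXiv:2407.09738.
\item Gavish, M., Leeb, W. and Romanov, E. (2023). Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. \emph{Information and Inference} 12.
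\item Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
\item Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. \emph{IEEE Transactions on Information Theory} 67.
\item Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 277--299. Springer.
\item Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Qu, Q., Sun, J. and Wright, J. (2016). Finding a sparse vector in a subspace: linear sparsity using alternating directions. \emph{IEEE Transactions on Information Theory} 62, 5855--5880.
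\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015, 9594--9617.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics} 41, 2905--2947.
\item Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research} 14, 899--925.
\end{list}
\end{document}
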